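# The Exact Trade-off Between Batch and Total Regret in Batch Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian optimisation is judged by two regrets. The batch regret charges the best point of each batch, and the total regret charges every point. Gupta et al. (2018) bound both through the information gain, the first with a speed-up governed by the harmonic mean of the batch sizes. We determine the optimal trade-off between the two, with its leading constant, for smooth Gaussian process priors on a cube. Over $T$ batches with noise variance $\nu^2$, the least expected batch regret compatible with expected total regret $B$ is $(1+o(1))\nu^2\Lambda^2T/(4B)$, where $\Lambda$ is a Gaussian quantisation constant of the batch sizes. For the squared exponential kernel, bounded batch sizes and $N$ evaluations, this holds whenever $\sqrt N\ll B\le N^{1-\varepsilon}$. We also find the smallest feasible $B$ to first order.

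## 1 Introduction

Bayesian optimisation maximises an expensive function by placing a Gaussian process (GP) prior on it (Srinivas et al., 2012). When experiments can run in parallel, iteration $t$ evaluates a batch of $n_t$ points (Desautels et al., 2014). Contal et al. (2013) measure performance by the batch cumulative regret $R_T^n$ and the total cumulative regret $R_{Tn}$. Gupta et al. (2018) draw batches from the Pareto front of the posterior mean and standard deviation. Their Theorem 1 states that, with high probability,

$$R_T^n=O\Big(\sqrt{T\beta_T\gamma_N/H_T}+1\Big),\qquad R_{Tn}=O\Big(\sqrt{N\beta_T\gamma_N}+\max_t n_t\Big).\tag{1}$$

Here $N=\sum_tn_t$, $H_T$ is the harmonic mean of the batch sizes, $\beta_T$ is of order $\log T$, and $\gamma_N$ is the maximum information gain.

Later work has concentrated on total regret. For sequential optimisation in one dimension, Scarlett (2018) proved bounds $\Omega(\sqrt N)$ and $O(\sqrt{N\log N})$. Iwazaki (2025) and Takeno and Iwazaki (2026a) obtained $\tilde O(\sqrt N)$ with high probability in any dimension, for the squared exponential (SE) kernel and Matérn kernels of smoothness above 2. Zheng (2026) obtained such bounds in expectation, including $O(\sqrt N\log\log N)$ for the SE kernel. In the frequentist setting, Takeno and Iwazaki (2026b) made the cost of batching additive for Thompson sampling. None of these results gives a leading constant or the best possible $R_T^n$.

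The two regrets compete, as simple and cumulative regret do in finite-armed bandits (Bubeck et al., 2009; see arXiv:2612.06557 for regret against inference). Locating the maximiser requires dispersed evaluations, and dispersion costs total regret (Shamir, 2013; Keskin and Zeevi, 2014). Sharp results are known in some sequential parametric models (Yu et al., 2023; arXiv:2612.11287). We find the exact cost of locating the maximiser under a GP prior, and the exact benefit of covering the remaining uncertainty with a batch. Our contributions are:

- Matching upper and lower bounds on $\mathbb ER_T^n$, including the constant, under a budget on $\mathbb ER_{Tn}$ (Theorem 1). The batch sizes enter through $\sum_tn_t^{-2/d}$, and the information gain does not appear.
- The smallest feasible budget, for constant batch sizes of any magnitude and for many variable schedules (Theorem 2).
- A high-probability improvement of both bounds in (1), which replaces $\beta_T\gamma_N$ by a constant and $H_T$ by the arithmetic mean (Corollary 3).

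## 2 Problem Statement and Background

We maximise $f\sim\mathrm{GP}(0,k)$ over $\mathbb X=[0,1]^d$. Each evaluation has independent $\mathcal N(0,\nu^2)$ noise, with $\nu>0$.

**Assumption 1.** (i) Almost surely $f$ lies in the Hölder space $C^s(\mathbb X)$, for a non-integer $s>2$. (ii) Every non-zero continuous linear functional $\mathcal L$ on $C^2(\mathbb X)$ has $\operatorname{Var}(\mathcal Lf)>0$.

This assumption is in force throughout. Part (i) holds for the SE kernel with every $s$, and for a Matérn kernel with every $s$ below its smoothness parameter. Part (ii) holds for a stationary kernel with a positive spectral density. Indeed, $\operatorname{Var}(\mathcal Lf)$ is the integral of $|\mathcal Le^{i\omega\cdot x}|^2$ against that density. The function $\omega\mapsto\mathcal Le^{i\omega\cdot x}$ is entire, and it is non-zero because polynomials are dense in $C^2(\mathbb X)$.

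A coordinate $j$ is *free* at $x$ if $0<x_j<1$. The maximiser $x^*$ is almost surely unique (Lemma 1). Let $D$ be its number of free coordinates, which is the dimension of the smallest face of $\mathbb X$ containing it. Section A shows that $\Pr(D=d)>0$.

### 2.1 Batch Bayesian Optimisation

A schedule $n_1,\dots,n_T$ is given. At iteration $t$, a possibly randomised algorithm chooses $x_t^1,\dots,x_t^{n_t}$ from the results of earlier batches. We write $M=\max_tn_t$ and $A_T=N/T$.

Limits are taken along any sequence of schedules with $N\to\infty$, for fixed $k,d,\nu$. We write $a\lesssim b$ for $a\le N^{o(1)}b$, with a deterministic factor. Constants $c,C>0$ do not depend on the schedule.

### 2.2 Regret

With $\Delta(x)=f(x^*)-f(x)$, the two regrets are

$$R_T^n=\sum_{t\le T}\min_{i\le n_t}\Delta(x_t^i),\qquad R_{Tn}=\sum_{t\le T}\sum_{i\le n_t}\Delta(x_t^i).$$

Expectations are over the prior, the noise and the algorithm.

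## 3 Quantisation and the Exploration/Exploitation Trade-off

Choose coordinates $u$ on the optimal face in which $\Delta\approx\frac12|u-u^*|^2$. A pair of evaluations at $\pm\rho e_j$, centred near $u^*$, costs about $\rho^2$. It estimates $u_j^*$ with variance $\nu^2/(2\rho^2)$. This suggests that an error covariance $\Sigma$ costs $\frac12\nu^2\operatorname{tr}\Sigma^{-1}$ in total regret, whatever the curvature. Later batches should then place their points so that one of them is close to $u^*$.

**Definition 1.** For $Z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$, let

$$V_n(\Sigma)=\min_{c_1,\dots,c_n}\mathbb E\min_i|Z-c_i|^2,\qquad \bar V(\Sigma)=\frac1T\sum_{t\le T}V_{n_t}(\Sigma).$$

Put $q_0=0$ and

$$q_m=\inf_{\Sigma\succ0}\bar V(\Sigma)\operatorname{tr}\Sigma^{-1},\qquad \Lambda=\mathbb E\sqrt{q_D}.$$

Let $c(Z)$ be the nearest of $n$ optimal points. The differential entropy of $Z$ exceeds that of $Z-c(Z)$ by at most $\log n$. Gaussian maximum entropy therefore gives Shannon's bound

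$$V_n(\Sigma)\ge m\,n^{-2/m}(\det\Sigma)^{1/m}.\tag{2}$$

Also $V_n(\mathbf I)\le m$, and $V_n(\mathbf I)\le Cn^{-2/m}$ by Zador's theorem (Graf and Luschgy, 2000). Since $\operatorname{tr}\Sigma^{-1}\ge m(\det\Sigma)^{-1/m}$ and $\Pr(D=d)>0$, we obtain

$$q_m\le m^2,\qquad \frac cT\sum_tn_t^{-2/d}\le\Lambda^2\le\frac CT\sum_tn_t^{-2/d}.\tag{3}$$

The sketch above ignores nearly tied peaks, flat peaks and peaks near the boundary. All three matter in expectation, and the algorithm must handle them at negligible cost.

## 4 Multi-Recommendation via Quantisation

Fix $\theta\in[1/2,1-1/s)$ and a tolerance $\eta\in(0,1/5]$. The algorithm takes a scale $B\in[\sqrt N,N^\theta]$ and a *design*. For each $1\le m\le d$, the design consists of:

- a diagonal matrix $\Sigma_m\succ0$ with $\operatorname{tr}\Sigma_m\lesssim1/B$ and $\operatorname{tr}\Sigma_m^{-1}\lesssim B$;
- for each $t$, a list $\mathcal C_{m,t}$ of $n_t$ vectors in $\mathbb R^m$, with squared norms $\lesssim1/B$ uniformly in $t$.

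For $m=0$, all vectors and traces are zero. Set

$$p=\lfloor s\rfloor,\quad \alpha=\min\{s-2,1\},\quad L=\log N,\quad Q=N^\kappa,\quad h_\ell=2^{-\ell},\quad \epsilon_\ell=L^2h_\ell^s.$$

Let $\ell_0,\ell_1,\ell_2$ be the first levels at which, respectively,

$$h_\ell\le L^{-2},\qquad h_\ell^{2s-2}\le Q/B,\qquad h_\ell^{2s-2}\le1/(QB).$$

Put $h=h_{\ell_1}$, $\tau=Q^{-4}$ and $\rho=h/Q^6$. Since $B\ge\sqrt N$ and $\theta s/(s-1)<1$, we can fix $\kappa>0$ so small that, for large $N$,

$$h^{\alpha/2}\le Q^{-20},\qquad Q^{20}h^{-2}\le N/B.\tag{4}$$

Each step of the algorithm issues a list of evaluations. A batch takes up to $\max\{n_t-1,1\}$ items from the list and fills its other slots with the *incumbent*, initially the origin. The next step begins once the list is finished. The run stops after batch $T$.

> **Algorithm 1**
>
> 1. Run elimination at levels $\ell_0,\dots,\ell_1$, and apply the test (Section 4.1).
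> 2. If the test passes, probe the gradient and then recommend the design points (Section 4.2).
> 3. If it fails, continue elimination through level $\ell_2$ and then recommend the incumbent in every slot.

### 4.1 Pruning the Search Space

We eliminate on refining grids, as do de Freitas et al. (2012) and Scarlett (2018). A *cell* of level $\ell$ is a subset of $\mathbb X$ that is a product of $d$ factors, each of the form $\{ih_\ell\}$ or $[ih_\ell,(i+1)h_\ell]$. Cells may thus have any dimension. Let $\mathcal K_{\ell_0}$ contain all cells of level $\ell_0$, and let $K_\ell$ be the union of the cells in $\mathcal K_\ell$.

At level $\ell$, evaluate each point of $K_\ell\cap(h_\ell/p)\mathbb Z^d$ exactly $\lceil h_\ell^{-2s}\rceil$ times. Interpolate the averages on each cell by a polynomial of degree $p$ in each variable. This defines a continuous function $\hat f_\ell$ on $K_\ell$. A maximiser $\hat x_\ell$ of $\hat f_\ell$ becomes the incumbent. With $\hat\Delta_\ell=\hat f_\ell(\hat x_\ell)-\hat f_\ell$, let $\mathcal K_{\ell+1}$ contain the cells $\Gamma\subseteq K_\ell$ of level $\ell+1$ such that

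$$\min_\Gamma\hat\Delta_\ell\le2\epsilon_\ell,\qquad \max_\Gamma\hat\Delta_\ell\le3L^2h_\ell^2.$$

Let $x_0=\hat x_{\ell_1}$. Let $F$ be the smallest face of $\mathbb X$ containing $K_{\ell_1}$, and let $I$ be the set of coordinates that vary on $F$. The *test* passes if all of the following hold:

1. $\operatorname{diam}K_{\ell_1}\le\sqrt h$.
2. $x_{0,j}\in[\tau,1-\tau]$ for all $j\in I$.
3. Some cell of $\mathcal K_{\ell_1}$ has dimension $|I|$, and at its centre $\hat H:=-\nabla_I^2\hat f_{\ell_1}\succeq\tau\mathbf I$.

### 4.2 Recommendation Set Generation

Parametrise $F$ by $x(u)=x_0+\hat H^{-1/2}u$, for $u\in\mathbb R^{m}$ and $m=|I|$. We cancel bias by combining central differences, following Fabian (1967). Widely separated step lengths make this nearly free. For $b>1$ and $0\le i\le p$, let

$$w_i=\prod_{0\le j\le p,\ j\ne i}\frac{b^j}{b^j-b^i}.$$

Then $\sum_iw_iP(b^i)=P(0)$ for every polynomial $P$ of degree at most $p$. As $b\to\infty$, $w\to(1,0,\dots,0)$. Fix $b$ with $\|w\|_1^2\le1+\eta$.

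For $0\le i\le p$ and $1\le j\le m$, evaluate each of the two *probes* $x(\pm b^i\rho e_j)$

$$\left\lceil\frac{\nu^2|w_i|\,\|w\|_1}{2(\Sigma_m)_{jj}\,b^{2i}\rho^2}\right\rceil\tag{5}$$

times. With $\bar y_{ij}^\pm$ the averages, put

$$\hat u_j=\sum_iw_i\frac{\bar y_{ij}^+-\bar y_{ij}^-}{2b^i\rho}.$$

Every remaining batch $t$ consists of the points $x(\hat u+c)$, $c\in\mathcal C_{m,t}$. If a family $\mathcal K_\ell$ is empty, or a requested point is outside $\mathbb X$, the algorithm uses the origin from then on.

## 5 Performance Bounds

Infima below range over all algorithms. The first theorem is the main result.

**Theorem 1.** *Let $2\le n_t\le M=N^{o(1)}$. Suppose that $M^2\sqrt N=o(B)$, and that $B\le N^\theta$ for a fixed $\theta<1-1/s$. Then*

$$\inf\{\mathbb ER_T^n:\ \mathbb ER_{Tn}\le B\}=(1+o(1))\,\frac{\nu^2\Lambda^2T}{4B}.$$

**Theorem 2.** *Let $n_t\ge1$ and $M=O(n_1)+o(\sqrt N)$, which allows any constant batch size. With $W=\mathbb E\max f$,*

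$$\inf\mathbb ER_{Tn}=(1+o(1))\Big(n_1W+\nu\,\mathbb E[D]\sqrt N\Big).$$

**Corollary 3.** *Let $2\le n_t\le M=N^{o(1)}$. Fix $\delta\in(0,1)$ and put $\beta=2d+3\log(1/\delta)$. For each sufficiently large $N$, Algorithm 1 with a suitable design satisfies, with probability at least $1-\delta$,*

$$R_T^n\le\frac\nu2\sqrt{\frac{T}{A_T}\,d\beta},\qquad R_{Tn}\le\nu\sqrt{A_TT\,d\beta}.$$

**Proof outline.** Full proofs are in the supplementary material. Lemmas 1 and 2 quantify how rarely a sample path is nearly degenerate. Lemmas 3–6 show that, beyond the initial level, only the probes and the final recommendations contribute to first order. For the lower bounds, Lemma 7 constructs a finite-dimensional component of the prior that translates the maximiser. Lemma 8 reveals everything else to the algorithm. The posterior is then exactly Gaussian, and total regret controls its precision. Section D combines these lemmas. □

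The product of the bounds in (1) is of order at least $T\beta_T\gamma_N\sqrt{A_T/H_T}$. In the range of Theorem 1, the optimal product is asymptotic to $\nu^2\Lambda^2T/4$, which is at most $\nu^2d^2T/4$. By (3), it is of order $\sum_tn_t^{-2/d}$. The relevant average of the batch sizes is therefore the power mean of order $-2/d$. The kernel affects the constant only through the law of $D$.

For the SE kernel, $\theta$ may be arbitrarily close to 1. Expected batch regret $O(N^\varepsilon)$ is then compatible with sub-linear expected total regret. For finite $s$, the limit $1-1/s$ is the familiar simple-regret exponent of Polyak and Tsybakov (1990).

## 6 Examples

**One dimension.** For constant batch size $n$ and $d=1$, we have $q_1=V_n(1)$. The optimum in Theorem 1 is asymptotic to

$$V_n(1)\Pr(0<x^*<1)^2\,\frac{\nu^2T}{4B}.$$

**Batches of two.** The best two points for a Gaussian lie on its first principal axis (Flury, 1990), so $V_2(\Sigma)=\operatorname{tr}\Sigma-\frac2\pi\lambda_{\max}(\Sigma)$. The Cauchy–Schwarz inequality gives

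$$\sqrt{q_m}=m-1+\sqrt{1-2/\pi}\qquad(m\ge1).$$

At the optimum, one variance exceeds the others by the factor $(1-2/\pi)^{-1/2}$. One should explore less in one direction and use the pair to cover it.

## 7 Conclusion

We have determined the trade-off between batch and total regret to first order, and expressed its constant through Gaussian quantisation. Unlike (1), the results are asymptotic, use a known horizon and schedule, and require a smooth non-degenerate prior on a cube. They concern a new algorithm, whose parameters were chosen for the analysis and have not been tested experimentally. We have not determined the exact trade-off when $B$ is a constant multiple of $\sqrt N$, or when $B\ge N^{1-1/s}$.

## References

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

S. Bubeck, R. Munos and G. Stoltz. Pure exploration in multi-armed bandits problems. *ALT*, 2009.

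E. Contal, D. Buffoni, A. Robicquet and N. Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. *ECML PKDD*, 2013.

T. Desautels, A. Krause and J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 2014.

V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.*, 1967.

B. Flury. Principal points. *Biometrika*, 1990.

N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

S. Gupta, A. Shilton, S. Rana and S. Venkatesh. Exploiting strategy-space diversity for batch Bayesian optimisation. *AISTATS*, 2018.

S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.

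N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Oper. Res.*, 2014.

B. Polyak and A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.

J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

N. Srinivas, A. Krause, S. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.

S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026a.

S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026b.

Q. Yu, Y. Wang, B. Huang, Q. Lei and J. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. arXiv:2306.12383, 2023.

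Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

*Information-exploration trade-off under identification: sharp regret constants and probe-variance caps.* arXiv:2612.11287, 2026.

*Optimal regret-inference tradeoffs in bandits: a geometric characterization.* arXiv:2612.06557, 2026.

# Supplementary Material

## A Geometry of the Sample Paths

Let $\|f\|$ be a $C^s$ norm, scaled to dominate the suprema of $|f|$, $|\nabla f|$ and the operator norm of $\nabla^2f$. Fernique's theorem gives $\Pr(\|f\|>y)\le Ce^{-cy^2}$. We use three consequences of Assumption 1.

**Density.** Let $\mathcal H\subset C^s(\mathbb X)$ be the span of the functions $k(\cdot,y)$. If $\mathcal L$ vanishes on $\mathcal H$, then $\mathcal Lf$ is uncorrelated with every $f(y)$ and so equals zero almost surely. By Assumption 1(ii) and Hahn–Banach, $\mathcal H$ is dense in $C^2(\mathbb X)$. The support of a centred Gaussian law is the closure of its reproducing kernel space. Hence $f$ has full support in $C^2(\mathbb X)$, and $\Pr(D=d)>0$.

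**Decomposition.** Let $\psi$ be a vector of linearly independent members of $\mathcal H$. Regressing $f$ on the corresponding combinations of its values gives

$$f=g+\lambda^\top\psi,\tag{6}$$

where $\lambda$ is a non-degenerate centred Gaussian vector independent of $g$. By density, we fix $\phi\in\mathcal H^d$ with $\frac12|x-y|\le|\phi(x)-\phi(y)|\le2|x-y|$.

**Non-degeneracy.** Uniformly over $x\ne y$, the vector

$$\Big(\nabla f(x),\ \frac{\nabla f(y)-\nabla f(x)}{|y-x|}\Big)\tag{7}$$

and its subvectors have bounded densities. To see this, write the second block as $\int_0^1\nabla^2f(x+t(y-x))e\,dt$. This extends the covariance continuously to the compact set of triples $(x,y,e)$ with $|e|=1$ and $y-x=|y-x|e$. The $2d$ functionals are linearly independent at every such triple, so the least eigenvalue has a positive minimum.

Let $\tau_f$ be the largest constant with $\Delta(x)\ge\tau_f|x-x^*|^2$ on $\mathbb X$. Call $f$ *$r$-regular* if:

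- $\tau_f\ge r$;
- $x_j^*\in[2r,1-2r]$ for each free coordinate $j$;
- $|\partial_jf(x^*)|\ge r$ for each other coordinate $j$.

The next two proofs vary one Gaussian coefficient at a time, in the spirit of the isolation argument of Beier and Vöcking (2006).

**Lemma 1.** *For $0<r<1/4$ and $y\ge1$,*

$$\Pr(\tau_f<r)\le Cr,\qquad \Pr(\|f\|\le y,\ f\text{ is not }r\text{-regular})\le Cy^dr.$$

*In particular, almost surely $f$ is $r$-regular for some $r>0$.*

*Proof.* Write $f=g+\lambda\phi_j$ by (6), and condition on $g$. The function $v(\lambda)=\max(g+\lambda\phi_j)$ is convex, and $\mu=v''$ is a measure of mass at most $2\sup|\phi_j|$. The density of $\lambda$ is bounded. By the Hardy–Littlewood weak-type inequality, with probability at least $1-C/a$ we have $\mu([\lambda-u,\lambda+u])\le au$ for all $u>0$.

On this event $v$ is differentiable at $\lambda$, and its derivative is the subgradient $\phi_j(x^*)$. So, for all $x$ and real $u$,

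$$f(x)+u\phi_j(x)\le v(\lambda+u)\le f(x^*)+u\phi_j(x^*)+au^2/2.$$

Optimising $u$ gives $\Delta(x)\ge(\phi_j(x)-\phi_j(x^*))^2/(2a)$. A union bound and an average over $j$ give $\tau_f\ge1/(8da)$ with probability at least $1-C/a$. This proves the first claim.

Suppose that $\|f\|\le y$ and one of the other two conditions fails at coordinate $j$. Let $J$ consist of $j$ and the free coordinates of $x^*$. Move $x_j^*$ to its nearest endpoint, if it is not already there. The resulting point lies on a face of dimension $|J|-1$, and $|\partial_if|\le2yr$ there for all $i\in J$. Thus some point of a fixed $r$-net of that face has $|\partial_if|\le3yr$ for all $i\in J$. By (7), this has probability at most $Cr^{1-|J|}(yr)^{|J|}$. Sum over the faces and the sets $J$. □

On a dyadic grid of mesh $r\le1$, call a grid point $v$ *$a$-critical* if $|\partial_jf(v)|\le ar$ for all its free coordinates. Let $Y(a)$ count these points. Zheng (2026) bounds the first moment of a related count. We need a second moment and a bound on near ties.

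**Lemma 2.** *Let $a\ge1$ and $\epsilon>0$.*

*(a) $\mathbb EY(a)^2\le Ca^{2d}\log(2/r)$.*

*(b) Call two cells tied if their distance is at least $10dr$, each has an $a$-critical vertex, and the maxima of $f$ on them differ by at most $\epsilon$. The expected number of tied pairs is at most $Ca^{2d}\log(2/r)\,\epsilon/r^2$.*

*Proof.* (a) There are boundedly many faces, so it suffices to treat the relative interior of one face, of dimension $m\ge1$. It contains at most $r^{-m}$ grid points. By (7), one of them is $a$-critical with probability at most $C(ar)^m$. Two distinct points $v,v'$ are both $a$-critical with probability at most $C(ar)^m(ar/|v-v'|)^m$. Finally, $\sum_{v'\ne v}(r/|v-v'|)^m\le C\log(2/r)$.

(b) Fix two cells at distance at least $10dr$. Some $\phi_j$ differs by at least $5\sqrt d\,r$ between a point of one and a point of the other. It varies by at most $2\sqrt d\,r$ on each cell. Its ranges on the two cells are therefore at least $r$ apart.

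Write $f=g+\lambda\phi_j$, condition on $g$, and let $\varphi$ be the density of $\lambda$. The difference of the two maxima is monotone in $\lambda$, with slope at least $r$ in absolute value. So the closed set of $\lambda$ at which the pair is tied has measure at most $2\epsilon/r$. If this set is non-empty, let $\lambda_0$ be its point nearest zero. A tie has conditional probability at most $2\epsilon\varphi(\lambda_0)/r$.

Whenever $|\lambda-\lambda_0|\le r$, both cells have an $(a+C)$-critical vertex. This interval has probability at least $cr\varphi(\lambda_0)$. Hence

$$\Pr(\text{tied})\le C\epsilon r^{-2}\Pr(\text{both cells have an }(a+C)\text{-critical vertex}).$$

A grid point belongs to at most $3^d$ cells. Summing over pairs and applying (a) finishes the proof. □

## B Analysis of Algorithm 1

Throughout, $N$ is large. For the analysis, continue the run beyond batch $T$ if necessary, until all its lists are finished. Regret is non-negative, so counting complete lists can only overestimate it. Quantities at levels that are never run count as zero.

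Let $\mathcal E$ be the event that $\|f\|\le L$ and every average of $j$ observations formed by the algorithm has error at most $L/\sqrt j$. There are polynomially many averages, and each list is fixed before its noise is drawn. Hence $\Pr(\mathcal E^c)\le e^{-cL^2}$. Both regrets are at most $2N\|f\|$. Their expectations on $\mathcal E^c$ are therefore smaller than every power of $1/N$.

**Lemma 3.** *On $\mathcal E$, each $\mathcal K_\ell$ includes every cell of its level that contains $x^*$ and lies in the smallest face containing $x^*$. Moreover,*

$$\Delta(\hat x_\ell)\le2\epsilon_\ell\min\{1,|\hat x_\ell-x^*|/h_\ell\}.\tag{8}$$

*For $\ell>\ell_0$, we have $\Delta\le20L^2h_\ell^2$ on $K_\ell$, and all vertices of its cells are $21L^2$-critical. For $\ell_0\le\ell\le\ell_2$,*

$$\mathbb E\big[|\mathcal K_\ell|^2\,1_{\mathcal E}\big]\lesssim1,\qquad \mathbb E\big[|\mathcal K_{\ell+1}|\,\Delta(\hat x_\ell)\,1_{\mathcal E}\big]\lesssim h_\ell^{2s-2}.\tag{9}$$

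*Proof.* Interpolation reproduces the Taylor polynomial of degree $p$. On a cell, the Taylor remainder and the errors in the averages are $O(Lh_\ell^s)$. By scaling, the derivatives of $\hat f_\ell-f$ of order $j\le2$ along the cell have norm at most

$$CLh_\ell^{s-j}\le\epsilon_\ell h_\ell^{-j}.\tag{10}$$

Assume the first claim at level $\ell$. Then $|\hat\Delta_\ell-\Delta|\le2\epsilon_\ell$ on $K_\ell$. A cell of the stated kind at level $\ell+1$ lies in one of the same kind at level $\ell$. The gradient at $x^*$ vanishes along it, so $\Delta\le dLh_\ell^2\le L^2h_\ell^2$ on it. The cell is therefore retained, which completes the induction.

Every $\Gamma\in\mathcal K_{\ell+1}$ satisfies

$$\min_\Gamma\Delta\le4\epsilon_\ell,\qquad \max_\Gamma\Delta\le5L^2h_\ell^2=20L^2h_{\ell+1}^2.\tag{11}$$

If coordinate $j$ is free at a vertex $v$ of $\Gamma$, both points $v\pm h_{\ell+1}e_j$ lie in $\mathbb X$. Thus $h_{\ell+1}|\partial_jf(v)|\le\Delta(v)+Lh_{\ell+1}^2/2$, and $v$ is $21L^2$-critical. Lemma 2(a) gives the first bound in (9). At level $\ell_0$, that bound holds deterministically.

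Next, $\hat f_\ell-f$ is $2\epsilon_\ell/h_\ell$-Lipschitz on $K_\ell$. For $\|x-y\|_\infty\ge h_\ell$, use (10) with $j=0$. Otherwise, let $v_i$ be the grid value between $x_i$ and $y_i$, endpoints included, if there is one, and let $v_i=x_i$ if there is none. Then $v$ lies in both the smallest cell containing $x$ and the smallest cell containing $y$. It is within $|x-y|$ of both points, so (10) with $j=1$ applies along the two segments. Now (8) follows from

$$\Delta(\hat x_\ell)\le(\hat f_\ell-f)(\hat x_\ell)-(\hat f_\ell-f)(x^*).$$

By (8) and the definition of $\tau_f$,

$$\Delta(\hat x_\ell)\le\min\{2\epsilon_\ell,\ 4\epsilon_\ell^2/(h_\ell^2\tau_f)\}.$$

Integrating the first tail bound of Lemma 1 gives $\mathbb E[\Delta(\hat x_\ell)1_{\mathcal E}]\lesssim\epsilon_\ell^2/h_\ell^2$.

Take a cell of $\mathcal K_{\ell+1}$ containing $x^*$. By (11), all but $C$ cells of $\mathcal K_{\ell+1}$ are tied with it, for $a=21L^2$ and $\epsilon=4\epsilon_\ell$. By Lemma 2(b), the expected number of tied pairs is $\lesssim\epsilon_\ell/h_\ell^2$. For those cells use $\Delta(\hat x_\ell)\le2\epsilon_\ell$. Both contributions to the second expectation in (9) are then $\lesssim\epsilon_\ell^2/h_\ell^2\lesssim h_\ell^{2s-2}$. □

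**Lemma 4.** $\Pr(\mathcal E,\ \text{the test fails})\lesssim Q^{-4}$.

*Proof.* By Lemma 1, it suffices to show that the test passes on $\mathcal E$ when $f$ is $\tau$-regular. By Lemma 3 and (4), every point of $K_{\ell_1}$ is within $5Lh/\sqrt\tau\le\sqrt h/2$ of $x^*$. This gives condition 1.

If $j$ is not free at $x^*$, each vertex $v$ has $|\partial_jf(v)|\ge\tau-L\sqrt h>21L^2h$. So $j$ is not free at $v$, and $v_j=x_j^*$. Thus $K_{\ell_1}$ lies in the smallest face containing $x^*$. By Lemma 3 it includes a cell of dimension $D$, so this face is $F$. Condition 2 follows from regularity and $\sqrt h<\tau$.

Quadratic growth gives $-\nabla_I^2f(x^*)\succeq2\tau\mathbf I$. By (10), $\hat H$ differs from this matrix by at most $L^2h^{s-2}+CLh^{\alpha/2}\le\tau$. This gives condition 3. □

Let $-G_j$ be the noise in $\hat u_j$, divided by its conditional standard deviation. If $\hat u_j$ is not formed, let $G_j$ be an independent standard normal variable. The probes use fresh noise, so $G\sim\mathcal N(0,\mathbf I_d)$ independently of $f$. Define $Z=\Sigma_D^{1/2}(G_1,\dots,G_D)^\top$.

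**Lemma 5.** *On $\mathcal E$, if the test passes, then $|I|=D$, all requested points lie in $\mathbb X$, and:*

*(a) $\Delta(x_0)\lesssim\min\{Q^5/B,\ \rho^2/Q^2\}$.*

*(b) There are $\lesssim B/\rho^2$ probe evaluations. Their total regret is at most $\frac{1+\eta}2\nu^2\operatorname{tr}\Sigma_D^{-1}+N^{o(1)}B/Q$.*

*(c) Every design vector $c$ satisfies $\Delta(x(\hat u+c))\le\frac12|Z-c|^2+N^{o(1)}/(QB)$.*

*Proof.* We have $x^*\in K_{\ell_1}\subseteq F$ and $|x^*-x_0|\le\sqrt h<\tau$. So $x^*=x(u^*)$ is in the relative interior of $F$, and $|I|=D$. The case $D=0$ is immediate.

Put $\Phi(u)=f(x(u))$. On the convex set where $|x(u)-x_0|\le\sqrt h$, (10) and Hölder continuity give $\|\nabla^2\Phi+\mathbf I\|\le\zeta$, with $\zeta\lesssim h^{\alpha/2}/\tau\le Q^{-16}$. Since $\nabla\Phi(u^*)=0$, on this set

$$\big|\Delta(x(u))-\tfrac12|u-u^*|^2\big|\le\zeta|u-u^*|^2,\qquad |\nabla\Phi(0)-u^*|\le\zeta|u^*|.\tag{12}$$

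We also have $|x_0-x^*|\le Q^2|u^*|$. Combining (8) and (12) gives

$$\Delta(x_0)+|u^*|^2\lesssim Q^4h^{2s-2}\le\min\{Q^5/B,\ \rho^2/Q^2\},$$

where the last step uses (4) and the definition of $\ell_1$. This proves (a).

The probes are within $CQ^2\rho\le\sqrt h$ of $x_0$, so they lie in $F$ and (12) applies. Since $|u^*|\lesssim\rho/Q$, the probe at $\pm b^i\rho e_j$ costs at most $\frac12b^{2i}\rho^2(1+N^{o(1)}/Q)$. Multiply by (5) and sum to obtain (b).

The central difference of a Taylor polynomial is a polynomial in the step length, with constant term $\partial_j\Phi(0)$. The weights $w_i$ recover that term exactly. The remaining bias is

$$\lesssim(Q^2\rho)^s/\rho=Q^{6-4s}h^{s-1}\le B^{-1/2}/Q.$$

Without rounding in (5), the noise variance of $\hat u_j$ would be exactly $(\Sigma_D)_{jj}$. Each count in (5) exceeds $Q$, so rounding changes the standard deviation by a factor $1+O(1/Q)$. On $\mathcal E$ we have $|Z|\lesssim B^{-1/2}$. Together with (12), these facts give

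$$|\hat u-u^*+Z|\lesssim B^{-1/2}/Q.$$

In particular $|\hat u+c|\le\rho$, so (12) applies at $\hat u+c$. Since $|Z-c|\lesssim B^{-1/2}$, part (c) follows. □

**Lemma 6.** *Let $R^0$ be the total regret of the batches used for level $\ell_0$. For every schedule,*

$$R_{Tn}\le R^0+\frac{1+\eta}2\nu^2\operatorname{tr}\Sigma_D^{-1}+\frac12\sum_t\sum_{c\in\mathcal C_{D,t}}|Z-c|^2+E_1,\tag{13}$$

*where $E_1\ge0$ and $\mathbb EE_1=o(B+M)$. If $2\le n_t\le M=N^{o(1)}$, then also $\mathbb ER^0\lesssim1$ and*

$$R_T^n\le\frac12\sum_t\min_{c\in\mathcal C_{D,t}}|Z-c|^2+E_2,\tag{14}$$

*where $E_2\ge0$ and $\mathbb EE_2\lesssim T/(QB)$.*

*Proof.* We may work on $\mathcal E$. There are $O(L)$ levels. A list of length $P$ takes at most $P$ batches, and these contain at most $P+M$ copies of the incumbent.

*Total regret.* By (8), the extra $M$ copies per list cost $O(M\sum_{\ell\ge\ell_0}\epsilon_\ell)=o(M)$ in all. Apart from these, level $\ell>\ell_0$ costs $\lesssim|\mathcal K_\ell|h_\ell^{2-2s}$ by Lemma 3. By (9), the levels up to $\ell_1$ have expected cost $\lesssim B/Q$.

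Later levels run only if the test fails. By Cauchy–Schwarz, (9) and Lemma 4, their expected cost is $\lesssim QB\cdot Q^{-2}$. The final recommendations after a failure have expected cost $\lesssim N/(QB)\le B/Q$, again by (9).

After a pass, the incumbents that accompany the probes cost $\lesssim B/Q^2$ by Lemma 5(a,b). Lemma 5(b,c) accounts for all other evaluations. This proves (13).

*Batch regret.* The first list has length $\lesssim1$, so $\mathbb ER^0\lesssim1$. Since $n_t\ge2$, every batch at level $\ell+1$ contains $\hat x_\ell$. By (9), that level has expected batch regret

$$\lesssim h_\ell^{-2s}\,\mathbb E[|\mathcal K_{\ell+1}|\Delta(\hat x_\ell)1_{\mathcal E}]\lesssim h_\ell^{-2}\le CQ^2h^{-2}.$$

The probing batches contain $x_0$, so they contribute $\lesssim(B/\rho^2)(Q^5/B)=Q^{17}h^{-2}$. By (4), all these terms are $\lesssim N/(QB)\lesssim T/(QB)$. The final recommendations are covered by (9) after a failure and by Lemma 5(c) after a pass. □

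## C A Lower Bound for Every Algorithm

Call a function in $C^2(\mathbb X)$ *regular* if it is $r$-regular for some $r>0$. Write $x_g$ and $\Delta_g$ for the maximiser and the gap function of $g$. Fix $\eta\in(0,1/5]$.

**Lemma 7.** *Let $g_0$ be regular, and let its maximiser have $m\ge1$ free coordinates. There are an open $C^2$ neighbourhood $U$ of $g_0$ and linearly independent $\psi_0,\dots,\psi_m\in\mathcal H$ such that, with $z=(\psi_1,\dots,\psi_m)/\psi_0$:*

*(a) $1\le\psi_0^2\le1+\eta$ and $|z|\le\eta$ on $\mathbb X$.*

*(b) Each $g\in U$ has a unique maximiser, with $m$ free coordinates, and*

$$\Delta_g(x)\ge\tfrac{1-\eta}2\,\psi_0(x)^2|z(x)-z(x_g)|^2\qquad(x\in\mathbb X).$$

*(c) For $g\in U$, the derivative $J_g$ of $\xi\mapsto z(x_{g+\xi^\top\psi})$ at zero satisfies $\|J_g-[\,0\ \ \mathbf I\,]\|\le\eta$. If $g\in C^s$, $|\xi|\le1$ and the segment from $g$ to $g+\xi^\top\psi$ lies in $U$, then*

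$$|z(x_{g+\xi^\top\psi})-z(x_g)-J_g\xi|\le C(1+\|g\|)|\xi|^{1+\alpha}.$$

*Proof.* Let $I$ be the set of free coordinates at $x_{g_0}$. For $g$ close to $g_0$, all maximisers are near $x_{g_0}$. There the derivatives outside $I$ keep their signs, and $g$ is strictly concave along the face. So $x_g$ is unique, lies in the relative interior of the same face, and depends continuously on $g$. Put $H_g=-\nabla_I^2g(x_g)$ and $H=H_{g_0}$.

Split $x-x_g$ into its part $a$ on $I$ and its remaining part $a'$. The linear term of $\Delta_g$ is at least $c|a'|$. The second-order terms involving $a'$ are $O(|a'||x-x_g|)$. Hence, on a small fixed ball about $x_{g_0}$ and for small $U$,

$$\Delta_g(x)\ge\tfrac{1-\eta/4}2\,a^\top Ha+\tfrac c2|a'|.$$

After shrinking $U$, we have $\Delta_g\ge c_0>0$ outside the ball. It follows that $\Delta_g(x)\ge c_1|x-x_g|^2$ on all of $\mathbb X$, uniformly over $U$.

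Choose $r>0$ with $2mr^2\le c_0$ and $r\sqrt m\le\eta/2$. Define, coordinatewise,

$$z_0(x)=r\tanh\big(H^{1/2}(x-x_{g_0})_I/r\big).$$

Then $|z_0(x)-z_0(x_g)|^2\le\min\{a^\top Ha,\ 4mr^2\}$. So $\Delta_g(x)\ge\frac{1-\eta/4}2|z_0(x)-z_0(x_g)|^2$ everywhere.

By density, choose $\psi$ close to $(1,z_0)$ in $C^2$, and rescale it so that $\min\psi_0=1$. A close enough approximation is linearly independent and satisfies (a). The Lipschitz constant of $z-z_0$ can be made arbitrarily small. With $|x-x_g|^2\le\Delta_g(x)/c_1$, this gives (b).

The implicit function theorem, applied to $\nabla_I(g+\xi^\top\psi)=0$, gives

$$J_g=\partial_Iz(x_g)\,H_g^{-1}\,\partial_I\psi(x_g)^\top.$$

For $g=g_0$ and $\psi=(1,z_0)$, this is $H^{1/2}H^{-1}[\,0\ \ H^{1/2}\,]=[\,0\ \ \mathbf I\,]$. A close enough $\psi$ and a smaller $U$ give the first part of (c), with $H_g^{-1}$ bounded on $U$.

Along the stated segment, the maximiser moves by $O(|\xi|)$. Thus the Hessian at the maximiser, and hence $J$, changes by $O((1+\|g\|)|\xi|^\alpha)$. Integrating along the segment proves the second part. □

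The next proof reveals side information to the algorithm, as does the lower bound of Scarlett (2018). We hide a Gaussian vector where that proof hides a binary shift, which preserves the constant.

**Lemma 8.** *Let $U$ be an open subset of a neighbourhood from Lemma 7. Let $T\ge2$ and $\sqrt N\le B\le N$, and let $R'$ be the total regret after the first batch. There is an event $\mathcal A$ with $\Pr(\mathcal A)\to\Pr(f\in U)$ and, for each algorithm, a random matrix $\Sigma\succ0$ on $\mathcal A$ such that*

$$\mathbb E[1_{f\in U}R_T^n]\ge\frac{c_\eta T}2\,\mathbb E[1_{\mathcal A}\bar V(\Sigma)]-N^{o(1)}TB^{-1-\alpha},\tag{15}$$

$$\mathbb E[1_{f\in U}R']\ge\frac{c_\eta}2\,\mathbb E\big[1_{\mathcal A}\big(\nu^2\operatorname{tr}\Sigma^{-1}+(N-n_1)\operatorname{tr}\Sigma\big)\big]-\eta(n_1+B)\Pr(\mathcal A)-o(B).\tag{16}$$

*Here $c_\eta=(1-2\eta)^4$, and the error terms are uniform over algorithms.*

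*Proof.* Put $\sigma^2=2m\nu^2/(\eta B)$. For large $N$, the covariance of $\lambda$ in (6) dominates $\sigma^2\mathbf I$. On an enlarged probability space, we can therefore write

$$f=f_0+\xi^\top\psi,\qquad \xi\sim\mathcal N(0,\sigma^2\mathbf I_{m+1})\text{ independent of }f_0.$$

Let $\mathcal A$ be the event that $\|f_0\|\le L$ and the $C^2$ ball of radius $\sqrt\sigma$ about $f_0$ lies in $U$. The event $|\xi|>L\sigma$ has probability at most $e^{-cL^2}$. Outside it, $\mathcal A$ implies $f\in U$. Since $U$ is open and $\sigma\to0$, we obtain $\Pr(\mathcal A)\to\Pr(f\in U)$.

*Linearisation.* On $\mathcal A$, put $J=J_{f_0}$ and $\tilde z=z(x_{f_0})+J\xi$. When $|\xi|\le L\sigma$, Lemma 7(c) gives $|\tilde z-z(x^*)|^2\lesssim B^{-1-\alpha}$. Apply Lemma 7(b) and the inequality $|a+a'|^2\ge(1-\eta)|a|^2-|a'|^2/\eta$. Simultaneously for all $x$,

$$1_{f\in U}\Delta(x)\ge\tfrac{(1-\eta)^2}2\,1_{\mathcal A}\,\psi_0(x)^2|z(x)-\tilde z|^2-E_3,\qquad \mathbb EE_3\lesssim B^{-1-\alpha}.\tag{17}$$

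On the exceptional event $|\xi|>L\sigma$, it suffices to take $E_3=C(1+|\xi|^2)$.

*The posterior.* Enumerate the evaluated points as $x_1,\dots,x_N$. Let $\mathcal F$ be generated by $f_0$, the algorithm's randomness and all observations. Each point is determined by that randomness and earlier observations, so the likelihood of $\xi$ is that of a Gaussian linear model. Given $\mathcal F$, the vector $\xi$ is Gaussian with precision

$$P=\sigma^{-2}\mathbf I+\nu^{-2}\sum_{i\le N}\psi(x_i)\psi(x_i)^\top.$$

On $\mathcal A\in\mathcal F$, the vector $\tilde z$ is thus conditionally Gaussian with covariance $\Sigma=JP^{-1}J^\top\succ0$. All batches are $\mathcal F$-measurable, so

$$\mathbb E\big[\min_i|z(x_t^i)-\tilde z|^2\,\big|\,\mathcal F\big]\ge V_{n_t}(\Sigma).$$

With (17) and $\psi_0^2\ge1$, this proves (15).

*Regret controls precision.* Let $\bar z$ be the mean of $z(x_i)$ over $i>n_1$, with weights $\psi_0(x_i)^2$. Put $S=\sum_{i>n_1}\psi_0(x_i)^2|z(x_i)-\bar z|^2$. Expanding about $\bar z$ gives

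$$\mathbb E\Big[\sum_{i>n_1}\psi_0(x_i)^2|z(x_i)-\tilde z|^2\,\Big|\,\mathcal F\Big]\ge S+(N-n_1)\operatorname{tr}\Sigma.\tag{18}$$

Let $X=[\,-\bar z\ \ \mathbf I\,]^\top$, so that $X^\top\psi(x)=\psi_0(x)(z(x)-\bar z)$. By Lemma 7(a), $\operatorname{tr}X^\top X\le2m$ and $|X^\top\psi(x)|^2\le4\eta^2(1+\eta)\le\eta$. Using the last bound for the first batch,

$$\nu^2\operatorname{tr}(X^\top PX)\le\eta B+\eta n_1+S.$$

The matrix $P^{-1/2}J^\top\Sigma^{-1}JP^{-1/2}$ is an orthogonal projection, so $J^\top\Sigma^{-1}J\preceq P$. Lemma 7(c) gives $\|JX-\mathbf I\|\le2\eta$. Therefore

$$\operatorname{tr}(X^\top PX)\ge\operatorname{tr}\big((JX)^\top\Sigma^{-1}JX\big)\ge(1-2\eta)^2\operatorname{tr}\Sigma^{-1}.$$

These two inequalities bound $S$ from below. Substitute into (18) and use (17). Since $B\ge\sqrt N$, we have $N\,\mathbb EE_3=o(B)$, and (16) follows. □

**Covering the prior.** Each regular function with $m\ge1$ is the centre of a ball to which Lemma 7 applies. Its radius can be chosen so that its boundary has prior probability zero. By separability and Lemma 1, countably many such balls cover almost all of $\{D\ge1\}$. Remove from each ball the closures of its predecessors, and keep sufficiently many of the resulting sets. This gives finitely many disjoint open sets $U_j$, with dimensions $m_j$, such that

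$$\sum_{j:\,m_j=m}\Pr(f\in U_j)\ge(1-\eta)\Pr(D=m)\qquad(1\le m\le d).\tag{19}$$

These sets depend only on the prior and $\eta$. Let $\mathcal A_j$ and $\Sigma^{(j)}$ be given by Lemma 8 for $U_j$.

## D Proofs of the Main Results

**Proof of Theorem 1.** By (3), $\Lambda^2\ge N^{-o(1)}$. Hence errors of size $N^{-c}T/B$ are negligible compared with $\Lambda^2T/B$.

*Lower bound.* Suppose $\mathbb ER_{Tn}\le B$. Summing (16) over the sets $U_j$, and using $n_1=o(B)$, gives

$$\sum_j\mathbb E\big[1_{\mathcal A_j}\operatorname{tr}(\Sigma^{(j)})^{-1}\big]\le\frac{2(1+\eta+o(1))B}{c_\eta\nu^2}.$$

Definition 1, Cauchy–Schwarz and (19) give

$$\sum_j\mathbb E[1_{\mathcal A_j}\bar V(\Sigma^{(j)})]\cdot\sum_j\mathbb E[1_{\mathcal A_j}\operatorname{tr}(\Sigma^{(j)})^{-1}]\ge\Big(\sum_j\Pr(\mathcal A_j)\sqrt{q_{m_j}}\Big)^2\ge(1-\eta-o(1))^2\Lambda^2.$$

Summing (15) now yields

$$\mathbb ER_T^n\ge\Big(\frac{c_\eta^2(1-\eta)^2}{1+\eta}-o(1)\Big)\frac{\nu^2\Lambda^2T}{4B}.$$

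*Upper bound.* The product defining $q_m$ is invariant under rotation and scaling. Choose a diagonal $\Sigma_m$ at which it is at most $(1+\eta)q_m$, scaled so that

$$\tfrac12\nu^2\operatorname{tr}\Sigma_m^{-1}=(1-\eta)B\sqrt{q_m}/\Lambda.$$

Then

$$\bar V(\Sigma_m)\le\frac{1+\eta}{1-\eta}\cdot\frac{\nu^2\Lambda\sqrt{q_m}}{2B}=O(1/B).\tag{20}$$

Applying (2) to each coordinate gives $\operatorname{tr}\Sigma_m\le M^2\bar V(\Sigma_m)$.

To form $\mathcal C_{m,t}$, take optimal points for $V_{n_t}(\Sigma_m)$ and project them onto the centred ball of radius $r$, where $r^2=12M^4\bar V(\Sigma_m)/\eta$. For $Z\sim\mathcal N(0,\Sigma_m)$, projection does not increase the distance to $Z$ when $|Z|\le r$. Otherwise, the new distance is at most $2|Z|$. So the quantisation error rises by at most

$$4\,\mathbb E|Z|^4/r^2\le12(\operatorname{tr}\Sigma_m)^2/r^2\le\eta\bar V(\Sigma_m).$$

This is a design in the sense of Section 4. By (13) and $M^2\sqrt N=o(B)$,

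$$\mathbb ER_{Tn}\le(1-\eta^2)B+O\big(NM^4/(\eta B)\big)+o(B)\le B$$

for large $N$. By (14) and (20),

$$\mathbb ER_T^n\le\Big(\frac{(1+\eta)^2}{1-\eta}+o(1)\Big)\frac{\nu^2\Lambda^2T}{4B}.$$

Let $N\to\infty$ and then $\eta\to0$ in both bounds. □

**Proof of Theorem 2.** A point chosen independently of $f$ has expected regret $W>0$. So the first batch costs exactly $n_1W$ in expectation, and the case $T=1$ is immediate.

For the lower bound, use (16) with $B=\sqrt N$. For an $m\times m$ matrix $\Sigma\succ0$,

$$\nu^2\operatorname{tr}\Sigma^{-1}+(N-n_1)\operatorname{tr}\Sigma\ge2\nu m\sqrt{N-n_1}.$$

Also $\sqrt N-\sqrt{N-n_1}\le n_1/\sqrt N=o(n_1)$. Summing over the sets in (19) gives

$$\mathbb ER_{Tn}\ge n_1W+c_\eta(1-\eta)\nu\,\mathbb E[D]\sqrt N-(\eta+o(1))(n_1+\sqrt N).$$

For the upper bound, take $B=\sqrt N$, $\Sigma_m=\nu N^{-1/2}\mathbf I$, and all design vectors zero. The points at level $\ell_0$ are deterministic, and its list has length $P_0\lesssim1$.

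If $n_1>P_0$, this level uses one batch and $\mathbb ER^0=n_1W$. Otherwise $M=o(\sqrt N)$, and $\mathbb ER^0\le(2P_0+M)W=o(\sqrt N)$. In both cases (13) gives

$$\mathbb ER_{Tn}\le n_1W+(1+\eta/2)\nu\,\mathbb E[D]\sqrt N+o(n_1+\sqrt N).$$

Let $N\to\infty$ and then $\eta\to0$. □

**Proof of Corollary 3.** Take $B=\sqrt N$, $\Sigma_m=\nu\sqrt{d/(\beta N)}\,\mathbf I$, and all design vectors zero. Lemma 6 and Markov's inequality give

$$R_{Tn}\le\frac\nu2\sqrt{Nd\beta}\,\Big(1+\eta+\frac{|G|^2}\beta+o_P(1)\Big),\qquad R_T^n\le\frac\nu2\sqrt{\frac{Td\beta}{A_T}}\,\Big(\frac{|G|^2}\beta+o_P(1)\Big).$$

Since $\mathbb Ee^{|G|^2/3}=3^{d/2}$, we have $\Pr(|G|^2\ge\beta)\le3^{d/2}e^{-2d/3}\delta<\delta$. Fix $\eta$ so small that $\Pr(|G|^2\ge(1-2\eta)\beta)<\delta$. The $o_P(1)$ terms are at most $\eta$ with probability tending to one. Both bounds therefore hold with probability at least $1-\delta$ for large $N$. □
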